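\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{On the Linearity, up to Causal Dithering, of Optimal Codes for a Three-User MAC with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heidari, Shirani and Pradhan introduced a three-user binary multiple-access channel (MAC), with feedback to the third user only, and argued that its symmetric corner point requires codebooks that are almost closed under addition. We show that this is false, and we identify a structure that is necessary. Take any code whose rates are within $\epsilon$ of the corner and whose error probability is at most $\epsilon$. On the additive component of the channel, the first two users must share one capacity-approaching linear code, except that each may replace its frozen bits by arbitrary functions of earlier bits. This holds up to $O(\epsilon^{1/70})$ bits of entropy per channel use, at every blocklength. Conversely, every such pair of codebooks of rate close to capacity can be used, with a small overhead, in a nearly optimal code. On the other component, each of the two users must send a linear image of its first codeword plus a dither that the third user can track with few corrections. The main tool is an inverse theorem for causally decodable sums, derived from the polynomial Freiman--Ruzsa theorem.
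\end{abstract}

\section{Introduction}
Feedback lets the transmitters of a MAC learn about each other's messages and then cooperate. Gaarder and Wolf \cite{GW} showed that this can enlarge the capacity region, and Cover and Leung \cite{CL} gave a general scheme based on random codes. With three users there is a further possibility: one user may learn only the sum of the other two messages. Linear codes are well suited to conveying sums, as shown by K\"orner and Marton \cite{KM} for sources and by Nazer and Gastpar \cite{NG} for channels.

Such results raise the question of whether algebraic structure is \emph{necessary}. A comparison between a linear scheme and a particular random ensemble, as in \cite{PP}, does not answer it. Zhu, Lim and Gastpar \cite{ZLG} proved a property of all good computation codes, namely that they are poor multiple-access codes, but this property is not algebraic. Heidari, Shirani and Pradhan \cite{HSP} asked the question directly. They constructed a MAC with feedback, achieved a corner point of its capacity region with linear codes, and stated that every scheme achieving this point has codebooks with a small sumset \cite[Lemma 3]{HSP}; see also \cite[Theorem 4]{HP}.

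In this paper we answer the question for that channel. The sumset statement fails, because feedback eventually reveals the individual messages to the third user. Any function of old messages can then be added to new codewords at no cost. We prove that, on the additive component of the channel, dithering of this kind is essentially the only way to depart from linearity. We also prove that the inputs of the other component are dithered linear images of those of the additive one. No block structure or decoding rule is assumed.

For sets with a small sumset, linear structure is supplied by the polynomial Freiman--Ruzsa (PFR) theorem of Gowers, Green, Manners and Tao \cite{GGMT}. It does not apply to our codebooks, whose sumsets can be as large as possible. Nor is it enough to apply it at each time, conditionally on the past. That loses $o(n)$ bits at blocklength $n$, while all the relevant structure may lie in much shorter blocks. We instead construct one nested family of subspaces whose errors, summed over \emph{all} times, are small.

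Three earlier ideas enter the proof. The dependence balance argument of Hekstra and Willems \cite{HW} takes us from the sum of two codewords to the sum of many. The monotonicity of minimizers of submodular functions, due to Topkis \cite{Top}, makes the subspaces nested. Finally, PFR makes entropy grow under repeated addition; Abbe, Sandon, Shashkov and Viazovska \cite{ASSV} used it in this way for Reed--Muller codes.

Section \ref{sec:model} describes the model, and Section \ref{sec:example} gives the counterexample. Section \ref{sec:main} states the structure theorems. Section \ref{sec:converse} presents the inverse theorem behind them, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries and Model}\label{sec:model}
Logarithms are binary, $h$ is the binary entropy function, and vectors are added over $\F$. All random variables take finitely many values. We write $X^{<t}$ and $X^{\le t}$ for initial segments of a sequence $X$. If $E$ is a space of linear functionals on $\F^d$ and $\Lambda\in\F^d$, then $E\Lambda$ denotes the list of values of these functionals at $\Lambda$.

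Fix $0<\delta<1/2$ and put $C=1-h(\delta)$. The following is the channel of \cite[Example 1]{HSP}.\footnote{The state condition is the one used in the coding scheme and the proofs of \cite{HSP}.} At time $t$, user $i\in\{1,2,3\}$ sends two bits $(U_{i,t},X_{i,t})$. The output is $Y_t=(Y_{0,t},Y_{1,t},Y_{2,t})$. The first component is additive:
\[
Y_{0,t}=U_{1,t}+U_{2,t}+U_{3,t}+N_{0,t}.
\]
The second component has two states. If $X_{3,t}=X_{1,t}+X_{2,t}$, then
\[
Y_{1,t}=X_{1,t}+N_{1,t},\qquad Y_{2,t}=X_{2,t}+N_{2,t}.
\]
Otherwise $Y_{1,t}$ and $Y_{2,t}$ are fresh uniform bits. The variables $N_{j,t}$ are independent Bernoulli($\delta$).

The messages $\Theta_i$ are independent and uniform on sets of size $M_i$. In a transmission system of length $n$, the vectors $U_i,X_i\in\F^n$ are functions of $\Theta_i$ for $i=1,2$. The inputs of user 3 at time $t$ are functions of $(\Theta_3,Y^{<t})$. The receiver estimates all three messages from $Y$.

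\begin{definition}
A transmission system is \emph{$\epsilon$-optimal} if its average error probability is at most $\epsilon$ and $\frac1n\log M_i\ge C-\epsilon$ for $i=1,2,3$.
\end{definition}

Such systems exist for every $\epsilon>0$, and the sum capacity is $3C$ \cite{HSP}.

For random vectors $A,B$ in $\F^d$, the Ruzsa distance is $d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies of $A,B$. It is nonnegative and satisfies the triangle inequality. Let $\Upsilon_W$ be uniform on the subspace $W$. We use PFR in the following form.

\begin{fact}[{\cite[Theorem 1.8]{GGMT}}]\label{fact:pfr}
For all random vectors $A,B$ in $\F^d$ there is a subspace $W$ with $d[A;\Upsilon_W]+d[B;\Upsilon_W]\le 11\,d[A;B]$.
\end{fact}

\section{An Example of an Optimal Code with Large Sumsets}\label{sec:example}
According to \cite[Lemma 3]{HSP}, the vector $X_1+X_2$ takes at most $2^{n(C+o(1))}$ values as $\epsilon\to0$. The trivial upper bound has exponent $\min(2C,1)>C$. We show that the trivial bound is attained.

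\begin{proposition}\label{prop:example}
There is a sequence of $\epsilon$-optimal systems, with $\epsilon\to0$, along which $\frac1nH(X_1+X_2)$ and $\frac1nH(U_1+U_2)$ both tend to $\min(2C,1)$.
\end{proposition}
\begin{proof}
We add a dither to the scheme of \cite{HSP}. Let $\Gamma$ be the $k\times\ell$ generator matrix of a linear code with $k/\ell\to C$ and vanishing error probability on the binary symmetric channel BSC($\delta$). Put $k'=\min(k,\ell-k)$. Choose a $k'\times\ell$ matrix $\Gamma'$ so that the rows of $\Gamma$ and $\Gamma'$ together are linearly independent.

Use $L+1$ blocks of length $\ell$. The messages are $w_{i,l}\in\F^k$ for $1\le l\le L$, and $w_{i,l}=0$ for other $l$. Let $d_l=w'_{1,l-2}\Gamma'$, where $w'$ denotes the first $k'$ bits of $w$. In block $l$ send
\[
U_1=w_{1,l}\Gamma+d_l,\quad U_2=w_{2,l}\Gamma,\quad U_3=w_{3,l}\Gamma,\qquad
X_1=w_{1,l-1}\Gamma+d_l,\quad X_2=w_{2,l-1}\Gamma .
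\]
Suppose that, before block $l$, user 3 and the receiver know the messages of users 1 and 2 up to index $l-2$. Then they know $d_{l-1}$ and $d_l$. User 3 decodes $w_{1,l-1}+w_{2,l-1}$ from the first output of block $l-1$ and sends $X_3=X_1+X_2$. Both parties then decode $w_{1,l-1}$ and $w_{2,l-1}$ from the second component, which continues the induction. At the end, the receiver removes $U_1+U_2$ and decodes user 3.

Each of the two sums is in one-to-one correspondence with the independent uniform vectors $w_{1,l}+w_{2,l}$ ($l\le L$) and $w'_{1,l}$ ($l\le L-1$). Its entropy is therefore $Lk+(L-1)k'$. Let $\ell\to\infty$ and then $L\to\infty$.
\end{proof}

\begin{remark}
The argument in \cite{HSP} discards the feedback of $(Y_1,Y_2)$. This is the feedback from which user 3 learns the dither above.
\end{remark}

\section{The Structure of Optimal Codes}\label{sec:main}
The next definition separates the linear part of a code from its dither.

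\begin{definition}\label{def:skeleton}
Let $U$ and $N$ be random vectors in $\F^n$. An invertible $n\times n$ binary matrix $G$ and a set $\cI\subseteq\{1,\dots,n\}$ form a \emph{$\gamma$-skeleton} of $U$ for the noise $N$ if
\begin{align}
\sum_{j\in\cI}H\big((GN)_j\,\big|\,(GN)^{<j}\big)&\le\gamma n,\label{eq:sk1}\\
\sum_{j\notin\cI}H\big((GU)_j\,\big|\,(GU)^{<j}\big)&\le\gamma n.\label{eq:sk2}
\end{align}
When $N$ is not mentioned, it is i.i.d.\ Bernoulli($\delta$).
\end{definition}

For Bernoulli noise the chain rule gives
\begin{equation}\label{eq:size}
H(U)-\gamma n\le|\cI|\le(C+\gamma)n .
\end{equation}
Consider the linear code $\{u:(Gu)_j=0\text{ for }j\notin\cI\}$, of dimension $|\cI|$. When it is used on BSC($\delta$), the receiver sees $(GN)_j$ for $j\notin\cI$. By \eqref{eq:sk1}, its equivocation is at most $\gamma n$. So if $H(U)$ is close to $Cn$, this linear code approaches capacity in mutual information. Condition \eqref{eq:sk2} says that $U$ is obtained from it by setting each frozen bit, up to a small total entropy, to a function of the earlier bits. In polar coding such bits are called dynamically frozen \cite{TM}. Here the functions need not be linear.

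\begin{theorem}\label{thm:first}
There is a constant $c_\delta$, depending only on $\delta$, with the following property. In every $\epsilon$-optimal system, of any length, $U_1$ and $U_2$ have a common $\gamma$-skeleton $(G,\cI)$ with $\gamma=c_\delta\,\epsilon^{1/70}$.
\end{theorem}

The inputs of the second component are tied linearly to those of the first.

\begin{theorem}\label{thm:second}
Let $\gamma$ be as in Theorem \ref{thm:first}. For every $\epsilon$-optimal system and each $i\in\{1,2\}$ there is a binary matrix $\Phi_i$ such that $X_i=\Phi_iU_i+D_i$, where
\begin{equation}\label{eq:dither}
\sum_{t=1}^nH(D_{i,t}\mid D_i^{<t},\Theta_3,Y^{<t})\le\gamma n .
\end{equation}
The same sum with $X_i$ in place of $D_i$ is at least $(C-\gamma)n$.
\end{theorem}

Thus user 3 can track the dither with corrections of total entropy $\gamma n$, although it cannot track $X_i$ itself. The next theorem shows that the frozen bits in Theorem \ref{thm:first} cannot be restricted further.

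\begin{theorem}\label{thm:ach}
Let $0<\gamma<C/9$. Let $\cC_1,\cC_2\subseteq\F^n$ each have at least $2^{(C-\gamma)n}$ words, and suppose that their uniform distributions have a common $\gamma$-skeleton. Then there is a $9\gamma$-optimal system in which, outside a fraction $8\gamma/C$ of the channel uses, the first input of user $i\in\{1,2\}$ is a concatenation of independent uniform words of $\cC_i$.
\end{theorem}

Theorem \ref{thm:first} is derived in Section \ref{sec:converse}. Theorems \ref{thm:second} and \ref{thm:ach} are proved in Appendices \ref{app:second} and \ref{app:ach}.

\begin{remark}
The polar transform satisfies \eqref{eq:sk1} with $\gamma\to0$ and $|\cI|/n\to C$ \cite{Ari}. Theorem \ref{thm:ach} therefore applies to polar codes in which the two users choose their frozen bits by unrelated nonlinear rules.
\end{remark}

Unstructured codebooks, on the other hand, have no good skeleton.

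\begin{corollary}
There is $\epsilon_0>0$, depending only on $\delta$, such that the following holds. Draw the $M_1\ge2^{(C-\epsilon_0)n}$ words $U_1(\theta)$ independently and uniformly from $\F^n$. With probability tending to one as $n\to\infty$, no choice of the rest of the system is $\epsilon_0$-optimal.
\end{corollary}
\begin{proof}
Take $\epsilon_0\le C/2$ and $s=\lfloor Cn/2\rfloor$. A given $s\times n$ matrix of rank $s$ sends more than $n^3M_12^{-s}$ of the words to a given value with probability at most $2^{-n^3}$, by the Chernoff bound. By a union bound, with probability tending to one, $H((GU_1)^{\le s})\ge s-3\log n$ for every invertible $G$.

For a $\gamma$-skeleton, \eqref{eq:sk2} then shows that at most $\gamma n+3\log n$ of the first $s$ indices lie outside $\cI$. By \eqref{eq:sk1}, $H((GN)^{\le s})\le2\gamma n+3\log n$. But the first $s$ rows of $G$ have $s$ independent columns. Conditioning on the other noise bits gives $H((GN)^{\le s})\ge s\,h(\delta)$. Hence $\gamma\ge Ch(\delta)/4-o(1)$, and Theorem \ref{thm:first} applies.
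\end{proof}

\section{Converse}\label{sec:converse}
We first record what optimality implies. Put $Z=X_1+X_2$ and $\tilde U=U_1+U_2+N_0$. For $i=1,2$ let
\[
V_{i,t}=(X_{i,t}+N_{1,t},\;X_{i,t}+N_{2,t}).
\]
Let $J_t=0$ if $X_{3,t}=Z_t$. Otherwise let $J_t=(1,\;Y_{1,t}+X_{1,t}+N_{1,t},\;Y_{2,t}+X_{2,t}+N_{2,t})$.

\begin{lemma}\label{lem:reduction}
There is a constant $c'_\delta$ such that every $\epsilon$-optimal system with $\epsilon\le1/2$ satisfies the following, for $\alpha=c'_\delta\sqrt\epsilon$ and $i=1,2$:
\begin{gather}
H(X_i)\ge(C-\alpha)n,\qquad H(U_i)\le(C+\alpha)n,\qquad\sum_tH(J_t)\le\alpha n,\label{eq:red1}\\
\sum_tH(Z_t\mid\tilde U,X_1^{<t},X_2^{<t})\le\sum_tH(Z_t\mid\tilde U,Z^{<t},V_i^{<t})\le\alpha n.\label{eq:red2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{app:reduction}.
\end{proof}

The following inverse theorem does not refer to the MAC, and it allows an arbitrary noise vector.

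\begin{theorem}\label{thm:inverse}
Let $(U_1,X_1)$, $(U_2,X_2)$ and $N$ be independent, with all five vectors in $\F^n$. Let $\alpha>0$ and $\kappa=n-H(N)$. Suppose that $H(X_i)\ge\kappa-\alpha n$ and $H(U_i)\le\kappa+\alpha n$ for $i=1,2$, and that
\begin{equation}\label{eq:hyp}
\sum_{t=1}^nH\big(X_{1,t}+X_{2,t}\,\big|\,U_1+U_2+N,\,X_1^{<t},\,X_2^{<t}\big)\le\alpha n .
\end{equation}
Then $U_1$ and $U_2$ have a common $25\alpha^{1/35}$-skeleton for the noise $N$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:inverse}.
\end{proof}

Theorem \ref{thm:first} follows from Lemma \ref{lem:reduction} and Theorem \ref{thm:inverse} with $N=N_0$. We take $c'_\delta\ge2$ and $c_\delta=25(c'_\delta)^{1/35}$. Theorems \ref{thm:first} and \ref{thm:second} are trivial when $\gamma\ge1$, which covers $\epsilon>1/2$.

The proofs of Theorems \ref{thm:second} and \ref{thm:inverse} rest on two lemmas. A \emph{signal} is a jointly distributed triple $\A=(U,X,F)$, where $U,X\in\F^n$ and $F=(F_1,\dots,F_n)$ is a sequence of \emph{observations}. Define
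\[
e(\A)=\sum_{t=1}^nH(X_t\mid U,X^{<t},F^{<t}).
\]
The sum of two signals is always formed from independent copies. It is $\A+\A'=(U+U',X+X',(F_t,F'_t)_t)$. Conditioning on $\A'$ shows that $e(\A)\le e(\A+\A')$.

\begin{lemma}\label{lem:balance}
Let $\A,\A',\B$ be signals, where $\B=(U_\B,X_\B,\varnothing)$ has no observations. Then
\[
e(\A+\A'+\B)\le e(\A+\B)+e(\A'+\B)+n-H(U_\B).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:balance}.
\end{proof}

The second lemma finds, at each time, a space of functionals that are nearly known. In all other directions a sum of many copies is nearly uniform. Its errors are proportional to dimension, so they can be summed over time.

\begin{lemma}\label{lem:flag}
For $0<\eta<1/2$ there is a positive integer $m\le2\eta^{-34}$ with the following property. Let $\Lambda\in\F^d$ and $F_1,\dots,F_n$ be jointly distributed. Then there are spaces of functionals $0=E_{-1}\subseteq E_0\subseteq\dots\subseteq E_n$ such that, for $0\le t\le n$:
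\begin{enumerate}
\item[(a)] $H(E_t\Lambda\mid E_{t-1}\Lambda,F^{\le t})\le\eta\dim(E_t/E_{t-1})$.
\item[(b)] Take $m$ independent copies of $(\Lambda,F)$. Let $\Sigma$ be the sum of the copies of $\Lambda$, and let $K_t$ list $(F^{\le t},E_t\Lambda)$ for all the copies. Then every space of functionals $E$ satisfies
\[
H(E\Sigma\mid K_t)\ge(1-\eta)\dim\big((E+E_t)/E_t\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:flag}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Linear structure is necessary at the symmetric corner point of the channel of \cite{HSP}, but closure under addition is not. On the additive component, the first two users must share a linear skeleton, and their frozen bits may be arbitrary functions of earlier bits. We have not tried to optimize the exponent $1/70$. We also leave open whether one can always take $\Phi_1=\Phi_2$ in Theorem \ref{thm:second}.

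\appendices
\section{Proof of Lemma \ref{lem:reduction}}\label{app:reduction}
Implied constants depend only on $\delta$. Let $R$ be the sum rate, $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ and $p_t=\Pr(X_{3,t}\ne Z_t)$. The pair $(\Theta,Y^{<t})$ determines the inputs at time $t$, so $H(Y_t\mid\Theta,Y^{<t})=3h(\delta)+2Cp_t$. Fano's inequality and $H(Y_0)\le n$ give
\[
(1-\epsilon)nR-h(\epsilon)\le I(\Theta;Y)\le3Cn-\big(2n-H(Y_1,Y_2)\big)-2C\sum_tp_t .
\]
Since $R\ge3C-3\epsilon$, we obtain
\[
R\le3C+O(h(\epsilon)),\qquad H(Y_1,Y_2)\ge\big(2-O(h(\epsilon))\big)n,\qquad\frac1n\sum_tp_t=O(h(\epsilon)).
\]
Each rate is at least $C-\epsilon$, so $H(U_i)\le\log M_i\le(C+O(\sqrt\epsilon))n$. By concavity,
\[
\sum_tH(J_t)\le\sum_t\big(h(p_t)+2p_t\big)=O(\sqrt\epsilon)\,n .
\]
The pair $(Y_1,Y_2)$ is determined by $(X_1+N_1,X_2+N_2,J)$. Hence $H(X_i+N_i)\ge(1-O(\sqrt\epsilon))n$. Together with $H(X_i)\ge H(X_i+N_i)-nh(\delta)$, this proves \eqref{eq:red1}.

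Let $\rho$ consist of $\Theta_3$ and the uniform bits that the channel would output in its second state. It is independent of $(\Theta_1,\Theta_2,N_0,N_1,N_2)$. The pair $(Z_s,V_{i,s})$ determines $X_{1,s}+N_{1,s}$ and $X_{2,s}+N_{2,s}$. By induction on $t$,
\begin{equation}\label{eq:simulate}
(\Theta_3,Y^{<t},X_{3,t})\text{ is a function of }(\rho,\tilde U,Z^{<t},V_i^{<t}).
\end{equation}
Fano's inequality and the independence of $\rho$ give $H(Z_t\mid\tilde U,Z^{<t},V_i^{<t})\le h(p_t)$. This is the second inequality in \eqref{eq:red2}. For the first, condition also on $X_1^{<t},X_2^{<t}$, and then drop the independent noises $N_1,N_2$. \hfill$\square$

\section{Proof of Lemma \ref{lem:balance}}\label{app:balance}
Let $\Omega=X+X'+X_\B$ and $\tau_t=(U+U'+U_\B,\;\Omega^{\le t},\;F^{\le t},\;F'^{\,\le t})$. We follow the dependence $\iota_t=I(\A;\A'\mid\tau_t)$. Since the signals are independent,
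\[
\iota_0\le I(\A;U+U'+U_\B\mid\A')\le n-H(U_\B).
\]
Adding $\Omega_t$ to the conditioning $\tau_{t-1}$ changes the dependence by
\[
I(\A;\Omega_t\mid\A',\tau_{t-1})-I(\A;\Omega_t\mid\tau_{t-1})
\le H(\Omega_t\mid\A',\tau_{t-1})+H(\Omega_t\mid\A,\tau_{t-1})-H(\Omega_t\mid\tau_{t-1}).
\]
The three entropies on the right are the $t$th terms of $e(\A+\B)$, $e(\A'+\B)$ and $e(\A+\A'+\B)$. Next add $F_t$, which is a function of $\A$, and $F'_t$, which is a function of $\A'$. Neither step increases the dependence. Summing over $t$ and using $\iota_n\ge0$ proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{lem:flag}}\label{app:flag}
\textbf{Entropy growth:}
Say that a random vector $A$ with side information $K$ has \emph{density} $\lambda\in(0,1)$ if $H(EA\mid K)\ge\lambda\dim E$ for every space of functionals $E$. We claim that the sum of two independent copies, given both copies of $K$, has density
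\begin{equation}\label{eq:growth}
\lambda'=\lambda+\lambda(1-\lambda)/24 .
\end{equation}
The vector $EA$, written in a basis of $E$, again has density $\lambda$. It is therefore enough to prove $H(A+A'\mid K,K')\ge\lambda'r$ when $A\in\F^r$.

Let $A_k$ have the law of $A$ given $K=k$. Put $g=H(A\mid K)$ and $\Delta=H(A+A'\mid K,K')-g$. Then $\Delta$ is the mean of $d[A_k;A_{k'}]$ over independent $k,k'$. Choose $k_0$ with $\mathbb E_k\,d[A_k;A_{k_0}]\le\Delta$, and then $k_1$ with $d[A_{k_1};A_{k_0}]\le\Delta$. Fact \ref{fact:pfr} gives a subspace $W$ with $d[A_{k_0};\Upsilon_W]\le11\Delta$. By the triangle inequality, $\mathbb E_k\,d[A_k;\Upsilon_W]\le12\Delta$.

Let $\pi$ be the quotient map by $W$, and let $s=r-\dim W$. Put
\[
a=H(\pi A\mid K)\ge\lambda s,\qquad b=\dim W-H(A\mid\pi A,K)\ge0 .
\]
Since $H(A_k+\Upsilon_W)=H(\pi A_k)+\dim W$, we have $\mathbb E_k\,d[A_k;\Upsilon_W]=(a+b)/2$. Thus
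\[
r-g=b+s-a\le(a+b)/\lambda\le24\Delta/\lambda .
\]
Using $g\ge\lambda r$, we get $g+\Delta\ge g+\lambda(r-g)/24\ge\lambda'r$, as claimed.

The map \eqref{eq:growth} multiplies $\lambda/(1-\lambda)$ by $(25-\lambda)/(24-\lambda)\ge25/24$. So $j=\lceil2\log(1/\eta)/\log(25/24)\rceil$ doublings raise the density from $\eta$ to at least $1-\eta$. Set $m=2^j\le2\eta^{-34}$.

\textbf{The subspaces:}
Define $f_t(E)=H(E\Lambda\mid F^{\le t})-\eta\dim E$. By submodularity of entropy,
\[
f_t(E+E')+f_t(E\cap E')\le f_t(E)+f_t(E').
\]
The minimizers of $f_t$ are therefore closed under sums. Let $E_t$ be the largest one. For $t\ge1$, the difference $f_{t-1}(E)-f_t(E)=I(E\Lambda;F_t\mid F^{<t})$ is nondecreasing in $E$. Hence
\[
f_t(E_{t-1}+E_t)-f_t(E_t)\le f_t(E_{t-1})-f_t(E_{t-1}\cap E_t)\le f_{t-1}(E_{t-1})-f_{t-1}(E_{t-1}\cap E_t)\le0 .
\]
So $E_{t-1}+E_t$ minimizes $f_t$, and $E_{t-1}\subseteq E_t$. Part (a) is the inequality $f_t(E_t)\le f_t(E_{t-1})$.

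For (b), choose a complement $E^c$ of $E_t$. For every $E'\subseteq E^c$ we have $f_t(E_t+E')\ge f_t(E_t)$. This says that $E^c\Lambda$ has density $\eta$ given $(F^{\le t},E_t\Lambda)$. By the first step, $E^c\Sigma$ has density $1-\eta$ given $K_t$. Finally, $E+E_t=E_t\oplus E'$ with $E'=(E+E_t)\cap E^c$, and $K_t$ determines $E_t\Sigma$. Thus $H(E\Sigma\mid K_t)=H(E'\Sigma\mid K_t)\ge(1-\eta)\dim E'$. \hfill$\square$

\section{Proof of Theorem \ref{thm:inverse}}\label{app:inverse}
Put $\eta=\alpha^{1/35}$. We may assume $\eta<1/2$, since otherwise the claim is trivial. Take $m$ from Lemma \ref{lem:flag}, so that $m\alpha\le2\eta$.

\textbf{Sums of many codewords:}
Conditioning \eqref{eq:hyp} on the pair of the other user gives $H(X_i\mid U_i+N)\le\alpha n$. Therefore
\begin{equation}\label{eq:uniform}
H(U_i+N)\ge H(N)+I(X_i;U_i+N)\ge n-2\alpha n .
\end{equation}
Let $\A_i$ be the signal $(U_i,X_i)$ with observations $F_t=X_{i,t}$, and let $\B_i=(U_i+N,X_i,\varnothing)$. Both $e(\A_1+\B_2)$ and $e(\A_2+\B_1)$ equal the left side of \eqref{eq:hyp}. Lemma \ref{lem:balance} gives $e(\A_2+\A_2+\B_1)\le4\alpha n$. Conditioning on the copy of $(U_1,X_1)$ inside $\B_1$ turns this into $e(\A_2+\B_2)\le4\alpha n$.

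Let $\A$ be the sum of $m$ copies of $\A_1$ and $m$ copies of $\A_2$. Applying Lemma \ref{lem:balance} $2m-1$ times gives
\[
e(\A+\B_2)\le\big(m+4m+2(2m-1)\big)\alpha n\le18\eta n .
\]
Now apply Lemma \ref{lem:flag} to $\Lambda=(U_1+U_2,X_1+X_2)\in\F^{2n}$ and $F_t=(X_{1,t},X_{2,t})$. Write $\Sigma=(S,T)$ with $S,T\in\F^n$. Let $\tilde S=S+N$, with $N$ independent of the copies. Note that $K_t$ determines $K_{t-1}$, $E_t\Sigma$ and $T^{\le t}$. Conditioning the last bound on the copy of $(U_2,X_2)$ inside $\B_2$ yields
\begin{equation}\label{eq:many}
\sum_tH(T_t\mid\tilde S,K_{t-1})\le18\eta n .
\end{equation}

\textbf{Few functionals suffice for decoding:}
Let $\cU$ be the space of functionals of the first $n$ coordinates of $\F^{2n}$; we also let them act on $\F^n$. Let $z_t$ be the functional that reads coordinate $n+t$. Put $P_t=E_t\cap\cU$, and $r_t=\dim(P_t/P_{t-1})$ for $t\ge1$. Then $\sum_tr_t\le n$. If $P_t\subseteq E\subseteq\cU$, then $E\cap E_t=P_t$. Conditioning on $N$ and using Lemma \ref{lem:flag}(b), we get for such $E$
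\begin{equation}\label{eq:fresh}
H(E\tilde S\mid P_t\tilde S,K_t)\ge H(ES\mid K_t)\ge(1-\eta)\dim(E/P_t).
\end{equation}
Let $\psi_t=H(\tilde S\mid P_t\tilde S,K_t)$. By \eqref{eq:fresh} at time $t-1$,
\[
I(K_t;\tilde S\mid P_t\tilde S,K_{t-1})=\psi_{t-1}-\psi_t-H(P_t\tilde S\mid P_{t-1}\tilde S,K_{t-1})\le\psi_{t-1}-\psi_t-(1-\eta)r_t .
\]
We have $\psi_0\le n-\dim P_0$, and \eqref{eq:fresh} gives $\psi_n\ge(1-\eta)(n-\dim P_n)$. So these mutual informations sum to at most $\eta n$. Define $a_t=H(T_t\mid P_t\tilde S,K_{t-1})$. As $T_t$ is a function of $K_t$,
\[
a_t\le H(T_t\mid\tilde S,K_{t-1})+I(K_t;\tilde S\mid P_t\tilde S,K_{t-1}).
\]
With \eqref{eq:many}, this gives
\begin{equation}\label{eq:at}
\sum_ta_t\le19\eta n .
\end{equation}

\textbf{Construction of the skeleton:}
Call a time $t$ \emph{idle} if $z_t\in E_{t-1}$, \emph{bad} if $z_t\notin E_{t-1}+P_t$, and \emph{active} otherwise. For bad $t$, the space $P_t+\langle z_t\rangle$ has dimension $r_t+1$ modulo $E_{t-1}$. Lemma \ref{lem:flag}(b) and $H(P_tS\mid K_{t-1})\le r_t$ give
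\[
a_t\ge H(T_t\mid P_tS,K_{t-1})\ge(1-\eta)(r_t+1)-r_t=1-\eta(r_t+1).
\]
By \eqref{eq:at}, there are at most $21\eta n$ bad times.

For active $t$, choose $\phi_t\in P_t$ with $z_t+\phi_t\in E_{t-1}$. Then $\phi_t\notin P_{t-1}$, because $t$ is not idle. Take a basis of $P_0$ and extend it successively to bases of $P_1,\dots,P_n,\cU$. At each active $t$, begin the extension with $\phi_t$. These functionals, in this order, are the rows of $G$, and $\cI$ is the set of positions of the $\phi_t$. The rows preceding $\phi_t$ span $P_{t-1}$.

\textbf{Verification of \eqref{eq:sk1}:}
Let $t$ be active. The variable $K_{t-1}$ is independent of $N$ and determines $P_{t-1}S$. Hence
\[
H(\phi_tN\mid P_{t-1}N)=H(\phi_tN\mid P_{t-1}\tilde S,K_{t-1})
\le H(\phi_tN\mid P_t\tilde S,K_{t-1})+I(N;P_t\tilde S\mid P_{t-1}\tilde S,K_{t-1}).
\]
We have $\phi_tN=\phi_t\tilde S+T_t+(z_t+\phi_t)\Sigma$, and $K_{t-1}$ determines the last summand. So the first term on the right equals $a_t$. The second is at most $r_t-H(P_tS\mid K_{t-1})\le\eta r_t$, by \eqref{eq:fresh}. The sum over active times is at most $20\eta n$.

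\textbf{Verification of \eqref{eq:sk2}:}
Fix $i$ and let $\xi_t=E_t(U_i,X_i)$. Conditioning Lemma \ref{lem:flag}(a) on the pair of the other user gives $\sum_{t=0}^nH(\xi_t\mid\xi_{t-1},X_i^{\le t})\le2\eta n$. The chain rule, in the order $\xi_0,X_{i,1},\xi_1,X_{i,2},\dots$, then shows
\[
H(X_i)\le2\eta n+\sum_tH(X_{i,t}\mid\xi_{t-1},X_i^{<t}).
\]
An idle time contributes zero, and a bad time at most one. At an active time, $\xi_{t-1}$ determines $X_{i,t}+\phi_tU_i$ and $P_{t-1}U_i$, so the contribution is at most $H(\phi_tU_i\mid P_{t-1}U_i)$. Therefore
\[
\sum_{j\in\cI}H\big((GU_i)_j\mid(GU_i)^{<j}\big)\ge H(X_i)-23\eta n .
\]
The sum over all $j$ is $H(U_i)\le H(X_i)+2\alpha n$. So the sum over $j\notin\cI$ is at most $25\eta n$. \hfill$\square$

\section{Proof of Theorem \ref{thm:second}}\label{app:second}
By symmetry take $i=1$. Let $\alpha$ be as in Lemma \ref{lem:reduction} and put $\eta=\alpha^{1/35}=\gamma/25$. We may assume $\gamma<1$.

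Let $\A=(U_1,X_1,V_1)$ and $\B=(U_2+N_0,X_2,\varnothing)$. Then $e(\A+\B)\le\alpha n$ by \eqref{eq:red2}, and $n-H(U_\B)\le2\alpha n$ by \eqref{eq:uniform}. Apply Lemma \ref{lem:flag} to $\Lambda=(U_1,X_1)$ and $F_t=V_{1,t}$. Write $\Sigma=(S,T)$, and define $\cU$ and $z_t$ as in Appendix \ref{app:inverse}. Applying Lemma \ref{lem:balance} to $m$ copies of $\A$ and then conditioning on $\B$ gives
\begin{equation}\label{eq:ct}
\sum_tc_t\le3m\alpha n\le6\eta n,\qquad\text{where } c_t=H(T_t\mid S,T^{<t},K_{t-1}).
\end{equation}
Let $\ell_t=I(\Sigma;K_t\mid E_t\Sigma,K_{t-1})$. By Lemma \ref{lem:flag}(b),
\[
H(\Sigma\mid K_{t-1})-H(\Sigma\mid K_t)=H(E_t\Sigma\mid K_{t-1})+\ell_t\ge(1-\eta)\dim(E_t/E_{t-1})+\ell_t .
\]
Also $H(\Sigma\mid K_0)\le2n-\dim E_0$ and $H(\Sigma\mid K_n)\ge(1-\eta)(2n-\dim E_n)$. Summing gives $\sum_t\ell_t\le2\eta n$.

\textbf{Construction of $\Phi_1$:}
Put $Q_t=E_t+\cU+\langle z_1,\dots,z_t\rangle$ and $\chi_t=H(\Sigma\mid Q_t\Sigma,K_t)$. Then $\dim Q_n=2n$ and $\chi_n=0$. By Lemma \ref{lem:flag}(b),
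\[
\chi_0\ge H(\Sigma\mid K_0)-\dim(Q_0/E_0)\ge2n-\dim Q_0-2\eta n .
\]
Call $t$ \emph{exceptional} if $z_t\notin Q_{t-1}$. To pass from $\chi_{t-1}$ to $\chi_t$, reveal $T_t$, then $Q_t\Sigma$, and then $K_t$. The last step lowers the entropy by $I(\Sigma;K_t\mid Q_t\Sigma,K_{t-1})$, which is at most $\ell_t$ because $E_t\subseteq Q_t$. Hence
\[
\chi_{t-1}-\chi_t\le c_t+\big(\dim(Q_t/Q_{t-1})-\mathbf 1\{t\text{ exceptional}\}\big)+\ell_t .
\]
Summing and using \eqref{eq:ct}, we find at most $10\eta n$ exceptional times.

By induction on $t$, the functional $z_t$ is the sum of some $\phi_t\in\cU$, an element of $E_{t-1}$, and functionals $z_s$ with $s\le t$ exceptional. Let $\Phi_1$ have rows $\phi_t$.

\textbf{Entropy of the dither:}
Let $\Xi_t$ consist of $J_{t-1}$ (with $J_0=0$), of $E_{t-1}\Lambda$, and of $X_{1,t}$ if $t$ is exceptional. Then $D_{1,t}$ is a function of $\Xi^{\le t}$. The variables $(\Theta_3,Y^{<t},J^{<t})$ determine $X_3^{<t}$, hence $Z^{<t}$, and hence $V_1^{<t}$. By Lemma \ref{lem:flag}(a) and \eqref{eq:red1},
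\[
\sum_tH(\Xi_t\mid\Xi^{<t},\Theta_3,Y^{<t})\le(\alpha+2\eta+10\eta)n\le\gamma n .
\]
By the chain rule, the left side equals $H(\Xi,Y\mid\Theta_3)-\sum_tH(Y_t\mid Y^{<t},\Xi^{\le t},\Theta_3)$. Replacing $\Xi$ by $D_1$ can only lower the first term and raise the subtracted sum. This proves \eqref{eq:dither}.

For the last assertion, $I(X_1,X_2;\tilde U)\le Cn$ gives $H(X_1,X_2\mid\tilde U)\ge(C-2\alpha)n$. The chain rule and \eqref{eq:red2} then give
\[
\sum_tH(X_{1,t}\mid\tilde U,X_1^{<t},X_2^{<t})\ge(C-3\alpha)n .
\]
Adding the independent variables $\rho,N_1,N_2$ to the conditioning changes nothing. By \eqref{eq:simulate}, the conditioning then determines $(X_1^{<t},\Theta_3,Y^{<t})$, and the assertion follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:ach}}\label{app:ach}
Fix $L$ with $1/(L+1)\le\gamma$, and let $r$ be large. We use $L+1$ frames of length $\lfloor(1+7\gamma/C)nr\rfloor$. Unused positions are filled with zeros. In each of the first $L$ frames, the new message of user $i\in\{1,2\}$ is a list of $r$ words of $\cC_i$.

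\textbf{First component:}
User 3 sends its new message over the whole frame, with a code of rate $C-\gamma$ for BSC($\delta$). Users 1 and 2 send their $r$ words simultaneously. Let $b_{i,j}\in\F^r$ collect the $j$th coordinates of $Gu$ over the $r$ words $u$ of user $i$. Define $\nu_j\in\F^r$ in the same way from the noise. After removing its own input, user 3 knows $b_{1,j}+b_{2,j}+\nu_j$ for every $j$.

Users 1 and 2 also compute the following hashes.
\begin{itemize}
\item For $j\notin\cI$, a hash of $b_{i,j}$ from which it can be recovered given $b_{i,1},\dots,b_{i,j-1}$. Its rate is $H((GU_i)_j\mid(GU_i)^{<j})+\gamma$, where $U_i$ is uniform on $\cC_i$.
\item For $j\in\cI$, the vector $\Pi_jb_{i,j}$. Here $\Pi_j$ is a linear map such that $\nu_j$ can be recovered from $\Pi_j\nu_j$ and $\nu_1,\dots,\nu_{j-1}$. Its rate is $H((GN)_j\mid(GN)^{<j})+\gamma$.
\end{itemize}
Such maps exist, with vanishing error as $r\to\infty$, by the Slepian--Wolf theorem for linear codes \cite{Csi}. Each user has at most $(3\gamma+o(1))nr$ hash bits. The two users send them to user 3 in turn, using codes for BSC($\delta$). They fit in the rest of the frame.

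\textbf{Second component:}
In the next frame, users 1 and 2 first send their hashes to the receiver. User 3 knows both hashes and supplies the sum of the two codewords. Then, for each $j\in\cI$ in increasing order, the users send $b_{1,j}$ and $b_{2,j}$ with a common linear code of rate close to $C$. By \eqref{eq:size}, each sends at most $(C+4\gamma+o(1))nr$ bits in all, and these fit in the frame.

Suppose that user 3 knows $b_{1,j'}$ and $b_{2,j'}$ for all $j'<j$. Then it also knows $\nu_{j'}$ for $j'<j$. If $j\notin\cI$, it recovers $b_{1,j}$ and $b_{2,j}$ from the hashes. If $j\in\cI$, the hashes give it $\Pi_j\nu_j$, hence $\nu_j$, and hence $b_{1,j}+b_{2,j}$. It encodes this sum with the common linear code, which keeps the channel in its first state. It then decodes $b_{1,j}$ and $b_{2,j}$ from the feedback. This continues the induction.

\textbf{Decoder and error analysis:}
The receiver decodes $b_{i,j}$ for $j\in\cI$ from the second component, and recovers the other $b_{i,j}$ from the hashes. It then knows all inputs of users 1 and 2, removes them from $Y_0$, and decodes user 3. The number of decoding steps does not depend on $r$, and each fails with vanishing probability. For large $r$, all three rates are at least
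\[
\frac{L}{L+1}\cdot\frac{C-\gamma}{1+7\gamma/C}\ge C-9\gamma .
\]
The fraction of channel uses not occupied by words of $\cC_i$ is at most $7\gamma/C+\gamma\le8\gamma/C$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{GW} N.~T. Gaarder and J.~K. Wolf, ``The capacity region of a multiple-access discrete memoryless channel can increase with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, 1975.
\bibitem{CL} T.~M. Cover and C.~S.~K. Leung, ``An achievable rate region for the multiple-access channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{NG} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
\bibitem{PP} A.~Padakandla and S.~S. Pradhan, ``Coset codes for communicating over non-additive channels,'' arXiv:1502.04367, 2015.
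\bibitem{ZLG} J.~Zhu, S.~H. Lim and M.~Gastpar, ``Communication versus computation: Duality for multiple access channels and source coding,'' arXiv:1707.08621, 2017.
\bibitem{HSP} M.~Heidari, F.~Shirani and S.~S. Pradhan, ``On the necessity of structured codes for communications over MAC with feedback,'' arXiv:1702.05544, 2017.
\bibitem{HP} M.~Heidari and S.~S. Pradhan, ``Structured mappings and conferencing common information for multiple-access channels,'' arXiv:1905.04760, 2019.
\bibitem{GGMT} W.~T. Gowers, B.~Green, F.~Manners and T.~Tao, ``On a conjecture of Marton,'' \emph{Ann. of Math.}, vol.~201, 2025; arXiv:2311.05762.
\bibitem{HW} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, 1989.
\bibitem{Top} D.~M. Topkis, ``Minimizing a submodular function on a lattice,'' \emph{Oper. Res.}, vol.~26, 1978.
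\bibitem{ASSV} E.~Abbe, C.~Sandon, V.~Shashkov and M.~Viazovska, ``Polynomial Freiman--Ruzsa, Reed--Muller codes and Shannon capacity,'' arXiv:2411.13493, 2024.
\bibitem{TM} P.~Trifonov and V.~Miloslavskaya, ``Polar codes with dynamic frozen symbols and their decoding by directed search,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2013.
\bibitem{Ari} E.~Ar{\i}kan, ``Source polarization,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010.
\bibitem{Csi} I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\end{thebibliography}
\end{document}
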